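# Choosing a near-optimal multisplitting among many splittings of an M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix usually has many splittings, and a multisplitting can afford only a few of them. We study how to choose splittings from a list with costs, together with their weights, so as to minimize the spectral radius $\rho$ within a budget. Let the matrix be a nonsingular M-matrix of order $n$, and let the splittings be weak regular of both types, as regular splittings are. We give a randomized polynomial-time algorithm that exceeds the budget by a factor $O(\log n)$ and attains at least $3/10$ of the optimal gap $1-\rho$. For M-splittings, an excess $O(\varepsilon^{-3}\log n)$ gives $1/(1-\rho)\le(1+\varepsilon)(t^*+1)$, where $t^*$ is the optimal value of $1/(1-\rho)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a logarithmic excess is necessary, and no polylogarithmic excess suffices if the splittings are only assumed to be of type I. The first guarantee extends to proper splittings of a class of rectangular semimonotone matrices, given in factored form, that contains all the nonnegative ones.

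**Keywords:** Multisplitting; Proper splitting; M-matrix; Moore–Penrose inverse; Comparison theorem; Approximation algorithm.

**AMS subject classifications:** 65F10, 15A09, 15B48, 68W25.

## 1. Introduction

Consider a linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
whose least squares solution of minimum norm is $A^\dagger b$. A splitting $A=U-V$ is *proper* if $U$ and $A$ have the same range and the same null space. Berman and Plemmons [2] associated with it the iteration $x^{i+1}=U^\dagger Vx^i+U^\dagger b$. A proper splitting is

(i) *regular* if $U^\dagger\ge0$ and $V\ge0$;

(ii) *weak regular of type I* if $U^\dagger\ge0$ and $U^\dagger V\ge0$;

(iii) *weak regular of type II* if $U^\dagger\ge0$ and $VU^\dagger\ge0$.

A regular splitting is of both types. It is an *M-splitting* if $U$ is a nonsingular M-matrix. The point and block Jacobi and Gauss–Seidel splittings of a nonsingular M-matrix, in any ordering, are M-splittings.

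Several splittings can be run in parallel. This was proposed by O'Leary and White [21], and for rectangular matrices by Climent and Perea [5]. Let $A=U_k-V_k$, $k=1,\dots,p$, be proper splittings, put $H_k=U_k^\dagger V_k$, and let $J$ be a nonempty set of indices. *Weights* on $J$ are nonnegative diagonal matrices $E=(E_k)_{k\in J}$ with sum $I$. The multisplitting iteration is
$$x^{i+1}=H_Ex^i+G_Eb,\qquad H_E=\sum_{k\in J}E_kH_k,\qquad G_E=\sum_{k\in J}E_kU_k^\dagger.\tag{1.2}$$

Giri and Mishra [14] observed that comparison theorems treat two splittings at a time, and so help little when there are many candidates. They proposed multisplittings as the remedy. However, every splitting used in (1.2) costs time or a processor, so one must still decide which ones to use. That decision is the subject of this article.

For a convergent iteration matrix put $t(H)=1/(1-\rho(H))$. This differs by at most one from $-1/\ln\rho(H)$, the asymptotic number of steps needed to divide the error by $e$. Define
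$$\rho_J=\min_E\rho(H_E),\qquad t_J=\frac1{1-\rho_J}.$$
Give splitting $k$ a cost $c_k>0$, and write $c(J)=\sum_{k\in J}c_k$. For a budget $\beta\ge\min_kc_k$, the *selection problem* asks for a set and weights attaining
$$t^*=\min\{t_J:\ c(J)\le\beta\}.\tag{1.3}$$

Earlier work on multisplittings takes the set $J$ as given. Neumann and Plemmons [20] and Elsner [12] compared a multisplitting with a single splitting. Giri and Mishra [14, Section 5] compared two proper multisplittings when $A\ge0$, $A^\dagger\ge0$ and $R(E_k)\subseteq R(A^T)$; the last condition forces full column rank. Alefeld, Lenhardt and Mayer [1] found optimal weights for certain splittings of band matrices. For fixed $J$ and nonnegative $H_k$, the weights can be optimized by the methods of Nesterov and Protasov [19].

Related selection problems have also been studied. DiPaolo and Gu [9] select one preconditioner by a Frobenius norm criterion. Jambulapati et al. [16] optimize a nonnegative combination of positive semidefinite matrices, with no budget. The closest work known to us is that of Jinnai et al. [17], who select macro-actions to speed up value iteration. Their approximation ratio is $O(\log n)$ for deterministic transitions and $O(n)$ in general. We know of no earlier approximation guarantee for (1.3).

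Our main result, Theorem 5.4, concerns a nonsingular M-matrix of order $n$ and splittings that are weak regular of both types. No symmetry is assumed. In expected polynomial time we find a multisplitting of cost $O(\varepsilon^{-3}\beta\log 2n)$ with
$$t(H_E)\le3.15\,(1+\varepsilon)\,t^*,$$
and with
$$t(H_E)\le(1+\varepsilon)(t^*+1)\quad\text{if all the splittings are M-splittings}.$$
Consequently the least *work* $c(J)\,t_J$ can be approximated within $O(\log n)$. Theorem 6.1 shows that the factor $(1-\varepsilon)\ln n$ is NP-hard. It also shows that the distinction between the two types is decisive: for type I alone, even the factor $2^{(\log n)^{1-\varepsilon}}$ is NP-hard.

Section 2 collects notation and known results. Section 3 expresses $t_J$ as the value of a covering problem. Section 4 proves the two inequalities that make this problem tractable. Section 5 contains the algorithm and its rectangular version, Section 6 the lower bounds, and Section 7 our conclusions.

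## 2. Preliminaries

Inequalities, minima and functions of vectors are taken entrywise. The vector of ones is $\mathbf 1$, and $e_i$ is the $i$th unit vector. A matrix is *semimonotone* if $A^\dagger\ge0$. We assume that $A$ has no zero column, since such a column only contributes a zero row and column to each $H_k$.

A proper splitting satisfies $U_kU_k^\dagger=AA^\dagger$ and $U_k^\dagger U_k=A^\dagger A$. Hence
$$H_kA^\dagger=A^\dagger-U_k^\dagger=A^\dagger V_kU_k^\dagger,\qquad G_E=(I-H_E)A^\dagger.\tag{2.1}$$

**Lemma 2.1** (Chapter 2, [3]). *Let $B\ge0$. If $Bx\le\lambda x$ for some $x>0$, then $\rho(B)\le\lambda$. If $Bx\ge\lambda x$ for some nonzero $x\ge0$, then $\rho(B)\ge\lambda$.*

Suppose $A$ is semimonotone and the splittings are of type I. Neither $A^\dagger$ nor $U_k^\dagger$ has a zero row, so $h=A^\dagger\mathbf 1>0$ satisfies $H_kh=h-U_k^\dagger\mathbf 1<h$. Thus $\rho(H_E)<1$ and $(I-H_E)^{-1}\ge0$ for all weights, as in [5]. By (2.1), the iteration (1.2) converges to $A^\dagger b$.

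A *Z-matrix* is a square matrix with nonpositive off-diagonal entries. A *nonsingular M-matrix* is a Z-matrix with a nonnegative inverse. For a Z-matrix $A$,
$$x\le y\ \text{ and }\ x_j=y_j\quad\Longrightarrow\quad(Ax)_j\ge(Ay)_j.\tag{2.2}$$
Matrices of order one are regarded as irreducible.

**Theorem 2.2** (Chapters 2 and 6, [3]).

(a) *The zero pattern of the inverse of a nonsingular M-matrix is determined by the off-diagonal zero pattern of the matrix. The inverse is positive if the matrix is irreducible.*

(b) *Let $L$ be an irreducible Z-matrix with a positive null vector. Its left null space is spanned by a positive vector, and every Z-matrix $L'\ge L$ with $L'\ne L$ is a nonsingular M-matrix.*

In algorithmic statements all data are rational and given explicitly. We use the polynomial-time solvability of linear programs and the following consequence of the ellipsoid method.

**Theorem 2.3** (see Theorem 3.2.1, [15]). *Let $Q\subseteq[0,2]^p$ be an unknown cube of side $1/p$. Suppose a procedure, given a rational point $y$, either accepts it or returns a rational affine function that is positive at $y$ and nonpositive on $Q$. Then an accepted point can be found with a number of calls, and a length of query points, bounded by a polynomial in $p$. The remaining work is polynomial in $p$ and the length of the answers.*

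**Lemma 2.4** (Chernoff bounds; Chapter 1, [11]). *Let $Y$ be a sum of independent nonnegative random variables, each of which is constant or at most $a$. Let $0<\delta<1$ and $s>0$.*

(a) *If $\mathbb EY\ge s$, then $\Pr(Y<(1-\delta)s)\le e^{-\delta^2s/(2a)}$.*

(b) *If $\mathbb EY\le s$, then $\Pr(Y>(1+\delta)s)\le e^{-\delta^2s/(3a)}$.*

Constants are allowed here because they can be cut into small summands.

**Theorem 2.5** ([8], [7]). *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate*

(a) *the smallest cover of an $n$-element set by given subsets, within $(1-\varepsilon)\ln n$;*

(b) *the smallest number of true variables satisfying a monotone Boolean formula of size $n$, within $2^{(\log n)^{1-\varepsilon}}$.*

## 3. Proper multisplittings with optimal weights

For a semimonotone matrix $A$, define the closed convex cone
$$S=\{A^\dagger r:\ r\ge0\}\subseteq\mathbb R^n_+.$$
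We use the following hypothesis.

**(H)** *$A$ is semimonotone, $S$ is closed under entrywise minima, and the splittings are proper weak regular of both types.*

If $A$ is a nonsingular M-matrix, then $S=\{x:Ax\ge0\}$, and this cone is closed under minima by (2.2). This fact is classical; see [6].

Put $Tx=\min_{k\in J}H_kx$. The operator $T$ is the standard tool for families of matrices whose rows are chosen independently; see [19]. Under (H) it preserves $S$, because type II and (2.1) give $H_kS\subseteq S$.

**Lemma 3.1.** *Assume (H), and let $v\in S$ be positive.*

(a) *For each $\lambda>\rho_J$ there is a positive $w\in S$ with $w=v+\lambda^{-1}Tw$. There are weights with entries $0$ and $1$ such that $H_Ew=Tw\le\lambda w$.*

(b) *For $\lambda=1$ this vector, denoted by $w_J(v)$, is the greatest solution of*
$$w-H_kw\le v\qquad(k\in J).\tag{3.1}$$
*Moreover $w_J(v)\le(I-H_E)^{-1}v$ for all weights, with equality for the weights in (a).*

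(c) *There is a nonzero $z\in S$ with $H_kz\ge\rho_Jz$ for all $k\in J$.*

*Proof.* (a) Start from $w^0=0$ and set $w^{j+1}=v+\lambda^{-1}Tw^j$. This sequence increases and stays in $S$. For optimal weights $E$ we have $Tx\le H_Ex$, so the sequence is bounded by $(I-H_E/\lambda)^{-1}v$. Its limit is the required $w$. In each row, give weight one to an index attaining the minimum in $Tw$.

(b) Every solution $w'$ of (3.1) satisfies $(I-H_E)w'\le v$, and hence $w'\le(I-H_E)^{-1}v$, for all $E$. The vector $w$ solves (3.1) and equals $(I-H_E)^{-1}v$ for the weights in (a).

(c) We may assume $\rho_J>0$. Let $\lambda\downarrow\rho_J$ in (a). A finite limit point $w$ would satisfy $w>0$ and $Tw=\rho_J(w-v)<\rho_Jw$. By Lemma 2.1, some weights would then have $\rho(H_E)<\rho_J$, which is impossible. Thus $\|w\|\to\infty$, and any limit point $z$ of $w/\|w\|$ satisfies $Tz=\rho_Jz$. ∎

The weights can now be eliminated from the definition of $t_J$.

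**Theorem 3.2.** *Under (H),*
$$t_J=\min\Big\{\rho\Big(\sum_{k\in J}B_k\Big):\ B_k\in\mathbb R_+^{n\times n},\ \ \sum_{k\in J}B_kU_k^\dagger\ge A^\dagger\Big\}.\tag{3.2}$$

*Proof.* For any weights, put $B_k=(I-H_E)^{-1}E_k$. By (2.1),
$$\sum_kB_kU_k^\dagger=A^\dagger,\qquad\rho\Big(\sum_kB_k\Big)=t(H_E).\tag{3.3}$$
Optimal weights therefore give the value $t_J$.

Conversely, let $(B_k)$ be feasible and put $B=\sum_kB_k$. Write the vector of Lemma 3.1(c) as $z=A^\dagger r$ with $r\ge0$. Then $U_k^\dagger r=z-H_kz\le z/t_J$, so
$$z\le\sum_kB_kU_k^\dagger r\le Bz/t_J.$$
Lemma 2.1 gives $\rho(B)\ge t_J$. ∎

**Corollary 3.3.** *Assume (H). Let $A=\tilde U_k-\tilde V_k$, $k\in J$, be proper weak regular splittings of type I with $\tilde U_k^\dagger\le U_k^\dagger$. Then $\rho_J\le\rho(\tilde H_E)$ for all weights $E$.*

*Proof.* The construction (3.3) needs only type I. Applied to the second family, it gives matrices that are feasible in (3.2). ∎

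The better splittings must be allowed their own weights.

**Example 3.4.** Let $A=\begin{pmatrix}1&-a\\-a&1\end{pmatrix}$ with $0<a<1$. Take $U_1=I$, $U_2=A$, $E_1=\operatorname{diag}(1,0)$ and $E_2=I-E_1$. Then $\rho(H_E)=0$. Replacing $U_1$ by the upper triangular part of $A$ increases $U_1^{-1}$, but with the same weights it gives $\rho(H_E)=a^2$.

Among square matrices with a positive inverse, the covering formula is confined to M-matrices, up to the order of the equations.

**Theorem 3.5.** *Let $A^{-1}>0$, and suppose that no row permutation of $A$ is an M-matrix. Then the conclusion of Corollary 3.3, and hence (3.2), fails for some regular splittings with $|J|=2$.*

*Proof.* Each column of $A$ has a positive entry, since $A^{-1}A=I$. If each row had at most one, a row permutation would turn $A$ into a Z-matrix with a positive inverse. So some row $i$ has two positive entries $a_{ij}$ and $a_{il}$.

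For small $\eta>0$, the vectors
$$x_{1,2}=A^{-1}(\mathbf 1-e_i)\pm\eta\,(e_j/a_{ij}-e_l/a_{il})$$
are positive and satisfy $Ax_k\ge0$. Their minimum $x$ satisfies $(Ax)_i=-2\eta$.

For a small vector $u>0$, define $U_k^{-1}=(I-x_ku^T)A^{-1}>0$. Then $H_k=x_ku^T$ and $V_k=Ax_ku^T/(1-u^Tx_k)\ge0$. The splittings are regular, and $\rho_J=u^Tx$. Now replace $u$ by $u-\theta A^Te_i$ with $\theta>0$ small. Each $U_k^{-1}$ increases by $\theta x_ke_i^T$, while $\rho_J$ increases by $2\eta\theta$. ∎

## 4. Averaged estimates for the optimal rate

In this section $A$ is an irreducible nonsingular M-matrix, and the splittings are weak regular of both types. Every nonzero $v\in S$ is then positive.

The spectral radius in (3.2) can be bounded by linear inequalities $\sum_kB_kv\le tv$. The difficulty is that the right vector $v$ depends on the unknown set $J$. For a wrong $v$, some ratios $w_J(v)_i/v_i$ can be far greater than $t_J$. We show that a suitable average of these ratios never is.

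Put $W=\operatorname{diag}((Av)_i/v_i)$. Since $(A-W)v=0$, Theorem 2.2(b) gives $\pi>0$ with $\pi^T(A-W)=0$. Define
$$\mu_v=W\pi=A^T\pi,\qquad\text{normalized by }\mu_v^Tv=1.\tag{4.1}$$
This vector is nonnegative, has the same support as $Av$, and does not depend on the splittings. Averaging logarithms against a stationary vector, as we do below, is an idea from the variational formulas of Donsker and Varadhan [10] and Friedland and Karlin [13].

**Theorem 4.1.** *Let $\kappa=\frac32(1+\ln3)<3.15$. For an irreducible nonsingular M-matrix and weak regular splittings of both types,*
$$t_J\le\sup_{v\in S\setminus\{0\}}\mu_v^Tw_J(v)\le\kappa\,t_J.$$

*Proof.* Let $z$ be as in Lemma 3.1(c). The vector $t_Jz$ solves (3.1) with $v=z$, so $w_J(z)\ge t_Jz$. This proves the first inequality.

For the second, fix $v$ and multiply $A$, $U_k$ and $V_k$ on the right by $\operatorname{diag}(v)$. This acts on each $H_E$ by a diagonal similarity, and it preserves the hypotheses and the quantities being compared. We may therefore take $v=\mathbf 1$. Put $r=A\mathbf 1\ge0$ and $L=A-W$. Then
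$$W=\operatorname{diag}(r),\qquad L\mathbf 1=0,\qquad\pi^TL=0,\qquad\pi^Tr=1.\tag{4.2}$$
Fix $\lambda\in(\rho_J,1)$. By Lemma 3.1(a), there are a positive $u\in S$ and $0$–$1$ weights with
$$H_Eu\le\lambda u.\tag{4.3}$$

Define, for $x>0$,
$$\chi(x)=\begin{cases}x,&x\le1,\\ \frac32+\frac32\ln x-\frac x2,&1\le x\le3,\\ \frac32\ln3,&x\ge3,\end{cases}\qquad\psi(x)=\tfrac32\ln x-\chi(x).$$
Both functions are continuously differentiable, concave and nondecreasing. Indeed, on the three intervals $\chi'$ equals $1$, $\frac3{2x}-\frac12$, $0$, and $\psi'$ equals $\frac3{2x}-1$, $\frac12$, $\frac3{2x}$. In particular, $\chi(x)\le\min\{x,\frac32\ln3\}$.

Concavity gives $\psi(u)\le\psi(u_j)\mathbf 1+\psi'(u_j)(u-u_j\mathbf 1)$, with equality in entry $j$. By (2.2) and $Au\ge0$,
$$(A\psi(u))_j\ge r_j\big(\psi(u_j)-u_j\psi'(u_j)\big).$$
Since $A\ln u=L\ln u+W\ln u$, it follows that
$$(A\chi(u))_j\le\tfrac32(L\ln u)_j+r_j\big(\tfrac32+\chi(u_j)-u_j\chi'(u_j)\big).$$
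Therefore
$$A\chi(u)\le d,\qquad\text{where }d=\tfrac32L\ln u+\kappa r.\tag{4.4}$$

The vector $d$ does not change when $u$ is multiplied by a positive scalar, because $L\mathbf 1=0$. Given $i$, we may thus apply (4.4) with $u$ scaled so that $u_i=1$. Using $G_E\ge0$ and $G_EA=I-H_E$, we get
$$(G_Ed)_i\ge1-(H_E\chi(u))_i\ge1-(H_Eu)_i\ge1-\lambda.$$
Hence $(1-\lambda)\mathbf 1\le G_Ed$. By Lemma 3.1(b) and (2.1),
$$w_J(\mathbf 1)\le(I-H_E)^{-1}\mathbf 1\le\frac{A^{-1}d}{1-\lambda}.$$
Multiply by $\mu_v^T=\pi^TA\ge0$. Since $\pi^Td=\kappa$ by (4.2), we obtain $\mu_v^Tw_J(\mathbf 1)\le\kappa/(1-\lambda)$. Now let $\lambda\downarrow\rho_J$. ∎

For M-splittings, the loss is only additive.

**Theorem 4.2.** *For M-splittings of an irreducible nonsingular M-matrix, every nonzero $v\in S$ satisfies*
$$\mu_v^Tw_J(v)\le t_J+1.$$

*Proof.* Normalize as in (4.2), and choose $\lambda$, $u$ and $E$ as in (4.3). If $V_k=0$ for some $k\in J$, then $w_J(v)=v$ and there is nothing to prove.

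Otherwise, Theorem 2.2(b) shows that each $U_k-W=L+V_k$ is a nonsingular M-matrix. Put
$$Y_k=(L+V_k)^{-1},\qquad P_k=Y_kV_k=I-Y_kL.$$
Each $P_k$ is row stochastic, and so is $P=\sum_kE_kP_k=I-YL$, where $Y=\sum_kE_kY_k$. Let $\nu$ be a stationary probability vector of $P$. Then $\nu^TY$ is a nonzero nonnegative left null vector of $L$. Thus
$$\nu^TY=\theta\pi^T\quad\text{for some }\theta>0.\tag{4.5}$$

We first bound $\theta$ from below. Fix $k$ and put $f=H_ku$. By Theorem 2.2(a), $H_k$ has the same zero pattern as $P_k$, so $f>0$. Write $\ell_{ij}=-(U_k)_{ij}\ge0$ for $j\ne i$. From $U_kf=V_ku$ and $U_k\mathbf 1=r+V_k\mathbf 1$ we obtain
$$r_i=\sum_{j\ne i}\ell_{ij}\Big(\frac{f_j}{f_i}-1\Big)+\sum_j(V_k)_{ij}\Big(\frac{u_j}{f_i}-1\Big).$$
The inequality $x-1\ge\ln x$ gives $r\ge V_k\ln u-(L+V_k)\ln f$. Multiplying by $Y_k\ge0$, we get
$$\ln(H_ku)\ge P_k\ln u-Y_kr.$$
Since the weights have entries $0$ and $1$, this and (4.3) yield
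$$(\ln\lambda)\mathbf 1+\ln u\ge P\ln u-Yr.$$
Multiplying by $\nu^T$ and using (4.5) and (4.2), we find $\theta\ge-\ln\lambda\ge1-\lambda$.

Now put $q=Aw_J(\mathbf 1)$. By (3.1), $U_k^{-1}q\le\mathbf 1$. The identity $Y_k=U_k^{-1}+Y_kWU_k^{-1}$ gives $Y_kq\le\mathbf 1+Y_kr$, and hence $Yq\le\mathbf 1+Yr$. Multiplying by $\nu^T$ gives $\theta\pi^Tq\le1+\theta$. Therefore
$$\mu_v^Tw_J(\mathbf 1)=\pi^Tq\le1+\frac1{1-\lambda}.$$
Letting $\lambda\downarrow\rho_J$ completes the proof. ∎

## 5. Selection of multisplittings

Let $A$ be a nonsingular M-matrix with weak regular splittings of both types. Write $X_k=U_k^{-1}$.

We first simplify the reducible case. Permute $A$ to block triangular form with irreducible diagonal blocks. By (2.1), $0\le X_k\le A^{-1}$, so $X_k$, $U_k$ and $H_k$ have the same block triangular form. Deleting all off-diagonal blocks changes no $\rho(H_E)$. It also preserves both types and the M-splitting property. In the next three lemmas we therefore assume that **$A$ and all $U_k$ are block diagonal, and the blocks of $A$ are irreducible.**

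We relax the choice of $J$ to a vector $y\ge0$ with $\sum_ky_k\ge1$. Let $v>0$, and let $a^T$ be row $i$ of $A^{-1}$. Define $F_i(y,v)$ as the value of the following linear program in $b_k,z_k\in\mathbb R^n_+$:
$$\text{minimize }\sum_{k=1}^pv^Tb_k\quad\text{subject to}\quad z_k\le X_k^Tb_k,\quad z_k\le y_ka,\quad\sum_{k=1}^pz_k\ge a.\tag{5.1}$$
This is one row of the covering problem (3.2), with splitting $k$ allowed to supply at most the fraction $y_k$ of each entry. The program is feasible because $X_k$ has no zero column. Its value is positive, is nondecreasing in $v$, and depends only on the block containing $i$.

**Lemma 5.1.** *If $v\in S$ is positive and $y_k\ge1$ for all $k\in J$, then $F_i(y,v)\le w_J(v)_i$ for every $i$.*

*Proof.* Take weights with $w_J(v)=(I-H_E)^{-1}v$. Set $b_k^T=e_i^T(I-H_E)^{-1}E_k$ for $k\in J$, and $b_k=0$ otherwise. By (3.3), the nonnegative vectors $z_k=X_k^Tb_k$ sum to $a$. They are therefore feasible, and the objective value is $w_J(v)_i$. ∎

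The next lemma finds a vector $v$ adapted to $y$. Fix a rational $\delta\in(0,1/10]$.

**Lemma 5.2.** *Suppose $A$ is irreducible. Given $y$ and $\tau>0$, one can find, in time polynomial in the input length and $1/\delta$, a positive $v\in S$ such that either*

(a) *$F_i(y,v)\le(1+\delta)\tau v_i$ for all $i$, or*

(b) *$F_i(y,v)>\tau v_i$ whenever $(Av)_i>0$.*

*Proof.* For $h>0$, let $\hat h$ minimize $\mathbf 1^Tv$ subject to $v\in S$ and $v\ge h$. Since $S$ is closed under minima, $\hat h$ is the least feasible vector. It is therefore nondecreasing in $h$. If $(A\hat h)_i>0$, then $\hat h_i=h_i$, for otherwise entry $i$ could be lowered without losing feasibility.

Let $K$ be the ratio of the largest to the smallest entry of $A^{-1}>0$. Every $v\in S$ satisfies $\max_iv_i\le K\min_iv_i$.

Start with $h=\mathbf 1$ and repeat the following steps.

1. Compute $v=\hat h$. If $\max_ih_i>K$, stop.
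2. If $F_i(y,v)\le(1+\delta)\tau h_i$ for all $i$, stop.
3. Otherwise choose an index $i$ violating this inequality, and multiply $h_i$ by $1+\delta$.

There are at most $n(1+\log_{1+\delta}K)$ multiplications, and all numbers have polynomial length. A stop in step 2 gives (a), because $h\le v$.

By monotonicity, every index with $h_i>1$ satisfies $F_i(y,\hat h)>\tau h_i$ at all times. At a stop in step 1 we have $v>\mathbf 1$. If $(Av)_i>0$, then $h_i=v_i>1$, so (b) holds. ∎

Alternative (a) allows $y$ to be rounded. We use the filtering of Lin and Vitter [18] and the randomized rounding of Raghavan and Thompson [23]. Put
$$\Lambda=3\delta^{-3}\lceil\log_2(8n^2)\rceil.$$

**Lemma 5.3.** *Let $v\in S$ be positive, and suppose $F_i(y,v)\le\sigma v_i$ for all $i$. In expected polynomial time one can find a set $J$ and $0$–$1$ weights on it such that*
$$c(J)\le4\Lambda\,c^Ty,\qquad t(H_E)\le\sigma':=\frac{1+\delta}{(1-\delta)^2}\,\sigma.$$

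*Proof.* Include each $k$ in $J$ independently with probability $\alpha_k=\min\{1,\Lambda y_k\}$, and let $\xi_k$ be the indicator of this event. By Markov's inequality, the cost bound fails with probability at most $1/4$.

Fix $i$, and take an optimal solution $(b_k,z_k)$ of (5.1), with value $F_i$. Call $k$ *retained* if $y_k>0$ and $v^Tb_k\le y_kF_i/\delta$. The sum of $y_k$ over the other indices is at most $\delta$. Writing $\sum'$ for sums over retained indices, we have $\sum'z_k\ge(1-\delta)a$.

Consider the random variables
$$\Xi_0={\sum_k}'\frac{\xi_k\,v^Tb_k}{\alpha_kF_i},\qquad\Xi_j={\sum_k}'\frac{\xi_k\,(z_k)_j}{\alpha_ka_j}\quad(a_j>0).$$
The first has mean at most $1$, and its nonconstant terms are at most $1/(\delta\Lambda)$. The others have mean at least $1-\delta$, and their nonconstant terms are at most $1/\Lambda$. By Lemma 2.4, each of the events
$$\Xi_0>1+\delta,\qquad\Xi_j<(1-\delta)^2$$
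has probability at most $e^{-\delta^3\Lambda/3}\le1/(8n^2)$. Over all rows $i$ there are at most $2n^2$ such events. So, with probability at least $1/2$, none occurs and the cost bound holds. These conditions can be checked, and we sample until they hold.

For $k\in J$, let row $i$ of $B_k$ be $(1-\delta)^{-2}b_k^T/\alpha_k$ if $k$ was retained for row $i$, and zero otherwise. Then
$$\sum_{k\in J}B_kX_k\ge A^{-1},\qquad\sum_{k\in J}B_kv\le\sigma'v.$$
Compute $w=w_J(v)$ by maximizing $\mathbf 1^Tw$ subject to (3.1). By Lemma 3.1, $q=Aw$ is nonnegative and $X_kq\le v$ for $k\in J$. Hence
$$w=A^{-1}q\le\sum_{k\in J}B_kX_kq\le\sigma'v.$$
The weights of Lemma 3.1(a) satisfy $H_Ew=w-v\le(1-1/\sigma')w$. Lemma 2.1 completes the proof. ∎

By Section 4, alternative (b) separates $y$ from the optimal selection. We combine the two alternatives within the ellipsoid method, following the round-or-separate technique of Carr et al. [4].

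**Theorem 5.4.** *Let $A$ be a nonsingular M-matrix of order $n$, and let $A=U_k-V_k$, $k=1,\dots,p$, be weak regular splittings of both types. Let costs $c_k>0$, a budget $\beta\ge\min_kc_k$ and $\varepsilon\in(0,1]$ be given, and define $t^*$ by (1.3). There is a randomized algorithm, with expected running time polynomial in the input length and $1/\varepsilon$, that always returns a set $J$ and $0$–$1$ weights on it such that*
$$c(J)=O(\varepsilon^{-3}\beta\log2n),\qquad t(H_E)\le(1+\varepsilon)\,\kappa\,t^*.$$
*Here $\kappa=\frac32(1+\ln3)$, and the implied constant is absolute. If all the splittings are M-splittings, the output also satisfies*
$$t(H_E)\le(1+\varepsilon)(t^*+1).$$

*Proof.* Pass to the block diagonal form above. Discard all splittings with $c_k>\beta$, and let $p$ now count those that remain. Put $\delta=\varepsilon/10$, and let $J^*$ attain (1.3). Set $\Phi=\kappa t^*$ in general, and $\Phi=t^*+1\le\kappa t^*$ for M-splittings. The algorithm does not need to know $J^*$ or $\Phi$.

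The value of $t_{J^*}$ on any one block is at most $t^*$. By Theorems 4.1 and 4.2, on each block we have
$$\mu_v^Tw_{J^*}(v)\le\Phi\qquad\text{for all nonzero }v\in S.\tag{5.2}$$
Let $y^*$ be the indicator vector of $J^*$, and let $Q=y^*+[0,1/p]^p$. Every point of $Q$ satisfies
$$0\le y\le2\cdot\mathbf 1,\qquad\mathbf 1^Ty\ge1,\qquad c^Ty\le2\beta.\tag{5.3}$$

Fix a trial value $\tau$ and treat a query point $y$ as follows. If $y$ violates an inequality in (5.3), return that inequality. Otherwise apply Lemma 5.2 to each block. If all blocks give alternative (a), accept $y$.

Suppose instead that some block gives alternative (b), with vector $v$. In (5.1), $y$ appears only in the right-hand sides. An optimal dual solution therefore gives an affine function $\ell_i$ with $\ell_i(y)=F_i(y,v)$ and $\ell_i(y')\le F_i(y',v)$ for all $y'\in Q$. Return
$$\ell=\sum_i(\mu_v)_i\,\ell_i-\tau,$$
where the sum is over that block. The vector $\mu_v$ is rational and is found by solving a linear system. It is supported where $Av$ is positive and satisfies $\mu_v^Tv=1$, so (b) gives $\ell(y)>0$. For $y'\in Q$, Lemma 5.1 and (5.2) give
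$$\ell(y')\le\mu_v^Tw_{J^*}(v)-\tau\le\Phi-\tau.$$

Thus, if $\tau\ge\Phi$, Theorem 2.3 produces an accepted point. Try $\tau=1,\,1+\delta,\,(1+\delta)^2,\dots$ in turn. Abandon a trial if it exceeds the number of calls in Theorem 2.3 or returns a constant $\ell$. Since $\Phi\ge1$, the first successful trial has $\tau\le(1+\delta)\Phi$.

The number of trials is polynomial. Indeed, Lemma 2.1 with $x=A^{-1}\mathbf 1$ gives $t^*\le\max_i(A^{-1}\mathbf 1)_i/(X_1\mathbf 1)_i$, and the logarithm of this bound is polynomial in the input length.

For the accepted point, join the vectors of the blocks into one vector $v$, and apply Lemma 5.3 with $\sigma=(1+\delta)\tau$. We obtain $c(J)\le8\Lambda\beta$ and
$$t(H_E)\le\sigma'\le\frac{(1+\delta)^3}{(1-\delta)^2}\,\Phi\le\frac{\Phi}{1-5\delta}\le(1+\varepsilon)\Phi.\qquad∎$$

Taking $\varepsilon=1/20$ gives $1-\rho(H_E)\ge\frac3{10}\cdot\frac1{t^*}$, the bound stated in the abstract. Cost and speed can also be combined into one objective.

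**Corollary 5.5.** *For the matrices and splittings of Theorem 5.4, one can find in expected polynomial time a multisplitting with*
$$c(J)\,t(H_E)\le O(\log2n)\,\min_{J'}c(J')\,t_{J'}.$$

*Proof.* Run the algorithm with $\varepsilon=1$ for each budget $2^j\min_kc_k$, $j\ge0$, not exceeding $2\sum_kc_k$. Each run supplies a known bound $\sigma'\ge t(H_E)$. Keep the output with the least $c(J)\sigma'$. If $J'$ is optimal, some budget lies between $c(J')$ and $2c(J')$. That run has $c(J)=O(c(J')\log2n)$ and $\sigma'\le2\kappa t_{J'}$. ∎

We now return to the rectangular system (1.1).

**Definition 5.6.** A matrix $A\in\mathbb R^{m\times n}$ of rank $s$ is *of M-type* if $A^\dagger=ZM^{-1}C$, where

(i) $M$ is a nonsingular M-matrix of order $s$;

(ii) $Z\ge0$ has $s$ nonzero columns with disjoint supports;

(iii) $C\ge0$ has $s$ rows and contains the columns of $I_s$ among its columns.

A nonnegative semimonotone matrix is, up to permutations and zero rows and columns, a direct sum of positive blocks of rank one [22]. It is therefore of M-type with $M=I$. This is the class for which two multisplittings are compared in [14].

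**Corollary 5.7.** *Let $A$ be of M-type, with $Z$, $M$ and $C$ given. The bound $t(H_E)\le(1+\varepsilon)\kappa t^*$ of Theorem 5.4, with the same cost and time bounds, and Corollary 5.5 hold for proper weak regular splittings of $A$ of both types. No range condition on the weights is needed.*

*Proof.* We have $A=C^\dagger MZ^\dagger$, $Z^\dagger Z=CC^\dagger=I$ and $Z^\dagger\ge0$. Since $U_k^\dagger$ has the same range and null space as $A^\dagger$, we can write $U_k^\dagger=ZX_kC$ with $X_k=Z^\dagger U_k^\dagger C^\dagger$ nonsingular. Then
$$H_k=Z(I-X_kM)Z^\dagger,\qquad V_kU_k^\dagger=C^\dagger(I-MX_k)C.$$
The three matrices
$$X_kC=Z^\dagger U_k^\dagger,\qquad I-X_kM=Z^\dagger H_kZ,\qquad(I-MX_k)C=CV_kU_k^\dagger$$
are nonnegative. By (iii), the $X_k^{-1}$ define weak regular splittings of $M$ of both types.

For any weights $E$, the matrices $\hat E_k=Z^\dagger E_kZ$ are weights of order $s$, and
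$$\rho(H_E)=\rho\Big(\sum_k\hat E_k(I-X_kM)\Big).$$
All weights $\hat E$ arise in this way: give each row of $Z$ the weights of the column containing its nonzero entry. So the selection problems for $A$ and $M$ are equivalent. ∎

## 6. Lower bounds and the role of the two types

The logarithm in Section 5 cannot be avoided, and the type II hypothesis cannot be dropped. The reductions below are similar in spirit to those in [17].

**Theorem 6.1.** *Let all costs equal one, and fix $\varepsilon\in(0,1)$. It is NP-hard to approximate $\min_J|J|\,t_J$ within*

(a) *$(1-\varepsilon)\ln n$, even for diagonal M-splittings of $A=I$;*

(b) *$2^{(\log n)^{1-\varepsilon}}$, for weak regular splittings of type I of a symmetric nonsingular M-matrix.*

*In each case it is also NP-hard to find a set with $t_J\le2^nt^*$ whose size exceeds the budget by at most the stated factor.*

*Proof.* Let $p$ be the number of splittings, and put $\eta=1/(2^{n+1}p)$. In each case we arrange that $t_J=1$ for certain *feasible* sets $J$, and $t_J=1/\eta$ for all others. An approximation of the work then gives an equally good approximation of the smallest feasible set. So does an algorithm for the budget problem, when it is run for $\beta=1,\dots,p$.

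(a) Let $\Omega_1,\dots,\Omega_p$ cover $\{1,\dots,n\}$. Let $U_k$ be diagonal, with entries $1$ on $\Omega_k$ and $1/\eta$ elsewhere. Then $\rho_J=0$ if the sets indexed by $J$ form a cover, and $\rho_J=1-\eta$ otherwise. Apply Theorem 2.5(a).

(b) Take a monotone formula with binary gates. Build an acyclic network with labelled arcs, a source and a sink, by the following rules.

- A variable becomes one arc labelled by that variable.
- A conjunction joins two networks in series.
- A disjunction identifies the two sinks and adds a new source, with arcs to the two old sources. These arcs carry two distinct auxiliary labels, the same two at every disjunction.

No node has two outgoing arcs with the same label. Call a set of labels feasible if it contains all labels of some path from source to sink. The variables in a feasible set satisfy the formula. Conversely, every satisfying set becomes feasible when the auxiliary labels are added. The two optima thus differ by a factor of at most three.

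Index the coordinates by the $n$ nodes other than the sink. For each label $k$, define row $i$ of $H_k$ to be

- $(1-\eta)e_j^T$, if an arc labelled $k$ leads from $i$ to a node $j$ other than the sink;
- zero, if such an arc leads to the sink;
- $(1-\eta)e_{\rm source}^T$, if no such arc leaves $i$.

Let $A=I-\mathbf 1\mathbf 1^T/(n+\eta)$. This is a symmetric nonsingular M-matrix, with $A^{-1}=I+\eta^{-1}\mathbf 1\mathbf 1^T$. Define $U_k^{-1}=(I-H_k)A^{-1}$. Since $(I-H_k)\mathbf 1\ge\eta\mathbf 1$,
$$U_k^{-1}\ge I-H_k+\mathbf 1\mathbf 1^T\ge0,\qquad U_k^{-1}V_k=H_k\ge0.$$
So the splittings are of type I.

Suppose $J$ is feasible, and fix a corresponding path. Give each node on the path the label of its outgoing path arc, and give every other node any label in $J$. This defines $0$–$1$ weights. A cycle in the graph of $H_E$ would have to pass through the source, but from the source the graph follows the path and ends. Hence $\rho(H_E)=0$.

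Suppose $J$ is not feasible. The nodes reachable from the source by arcs with labels in $J$ do not include the sink. For all weights on $J$, these nodes index a principal submatrix of $H_E$ with row sums $1-\eta$. No row sum of $H_E$ is larger, so $\rho_J=1-\eta$.

Finally, $n$ is proportional to the size of the formula. Theorem 2.5(b), used with a smaller $\varepsilon$ to absorb constant factors, proves (b). ∎

These bounds apply to randomized polynomial-time algorithms as well, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7. Conclusions

For weak regular splittings of both types of a nonsingular M-matrix, a multisplitting of nearly least work can be selected from any explicit list in expected polynomial time. The approximation ratio is of order $\log n$, and this order is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same holds for rectangular matrices of M-type given in factored form. For M-splittings, a logarithmic increase of the budget recovers the optimal value of $1/(1-\rho)$ up to one additional step and a factor $1+\varepsilon$. For splittings of type I alone, no polylogarithmic ratio is possible under the same complexity assumption.

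The algorithm uses $A^{-1}$, so it costs more than solving one system. It determines the complexity of designing a multisplitting and is not itself a fast solver. We do not know whether the factor $\kappa$ or the additional step in Theorem 5.4 can be removed. Selection among splittings of both types of an arbitrary semimonotone matrix also remains open, and Theorem 3.5 shows that the covering formula does not extend to that setting.

## References

[1] G. Alefeld, I. Lenhardt, G. Mayer, On multisplitting methods for band matrices, *Numer. Math.* 75 (1997) 267–292.

[2] A. Berman, R. J. Plemmons, Cones and iterative methods for best least squares solutions of linear systems, *SIAM J. Numer. Anal.* 11 (1974) 145–154.

[3] A. Berman, R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[4] R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *Proc. SODA* (2000) 106–115.

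[5] J.-J. Climent, C. Perea, Iterative methods for least-square problems based on proper splittings, *J. Comput. Appl. Math.* 158 (2003) 43–48.

[6] R. W. Cottle, A. F. Veinott, Jr., Polyhedral sets having a least element, *Math. Programming* 3 (1972) 238–249.

[7] I. Dinur, S. Safra, On the hardness of approximating label-cover, *Inform. Process. Lett.* 89 (2004) 247–254.

[8] I. Dinur, D. Steurer, Analytical approach to parallel repetition, *Proc. STOC* (2014) 624–633.

[9] C. DiPaolo, W. Gu, A randomized algorithm for preconditioner selection, arXiv:1908.00633.

[10] M. D. Donsker, S. R. S. Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, *Proc. Natl. Acad. Sci. USA* 72 (1975) 780–783.

[11] D. P. Dubhashi, A. Panconesi, *Concentration of Measure for the Analysis of Randomized Algorithms*, Cambridge University Press, 2009.

[12] L. Elsner, Comparisons of weak regular splittings and multisplitting methods, *Numer. Math.* 56 (1989) 283–289.

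[13] S. Friedland, S. Karlin, Some inequalities for the spectral radius of non-negative matrices and applications, *Duke Math. J.* 42 (1975) 459–490.

[14] C. K. Giri, D. Mishra, Comparison results for proper multisplittings of rectangular matrices, *Adv. Oper. Theory* 2 (2017) 334–352.

[15] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[16] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265.

[17] Y. Jinnai, D. Abel, D. E. Hershkowitz, M. L. Littman, G. Konidaris, Finding options that minimize planning time, *Proc. ICML* (2019), arXiv:1810.07311.

[18] J.-H. Lin, J. S. Vitter, ε-approximations with minimum packing constraint violation, *Proc. STOC* (1992) 771–782.

[19] Yu. Nesterov, V. Yu. Protasov, Optimizing the spectral radius, *SIAM J. Matrix Anal. Appl.* 34 (2013) 999–1013.

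[20] M. Neumann, R. J. Plemmons, Convergence of parallel multisplitting iterative methods for M-matrices, *Linear Algebra Appl.* 88/89 (1987) 559–573.

[21] D. P. O'Leary, R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* 6 (1985) 630–640.

[22] R. J. Plemmons, R. E. Cline, The generalized inverse of a nonnegative matrix, *Proc. Amer. Math. Soc.* 31 (1972) 46–50.

[23] P. Raghavan, C. D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, *Combinatorica* 7 (1987) 365–374.
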